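\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remrk}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\conp}{\mathsf{co\textup{-}NP}}
\newcommand{\ppoly}{\mathsf{PTIME}/\mathrm{poly}}
\newcommand{\pcp}{\mathsf{poly\textup{-}comp\textup{-}PTIME}}
\newcommand{\chopped}[1]{\mathsf{chopped\textup{-}}#1}
\newcommand{\sat}{\mathrm{3\textup{-}SAT}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\E}{\mathbb{E}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Compilation Length versus Approximation Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph on $n$ vertices is compiled once, at unlimited cost. Queries then ask for the independence number or the chromatic number of an induced subgraph, and are to be answered in time polynomial in $n$ and the length of the compilation. Suppose that answers may err by a factor $n^\rho$, where $0<\rho<1/2$. We show that length $2^{O(n^{1-2\rho}\log n)}$ suffices. We also show that no compilation, in any format, has length $2^{O(n^\beta)}$ with $\beta<1-2\rho$, assuming that $\sat$ on $m$-bit inputs has no circuits of size $2^{O(m^\gamma)}$ with $\gamma<1$. For the independence number, this assumption is necessary as well as sufficient. Both bounds extend to the packing and covering numbers of every decidable, non-trivial hereditary graph property. Assuming only $\np\not\subseteq\ppoly$, the best exponent $\rho$ attainable at polynomial length is exactly $1/2$ for all of these problems.
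\end{abstract}

\section{Introduction}

A proof that a problem cannot be compiled succinctly leaves its user with two possible concessions: storing a longer compilation, or accepting approximate answers. As an example, take a fixed graph that records which pairs of tasks conflict. Each day some subset of the tasks is active, and one wants to know how many of them can run together, or how many rounds are needed to run them all. Without compilation, both numbers are hard to approximate within $n^{1-\epsilon}$~\cite{Hastad99,FK98}. If the graph may be studied beforehand for as long as one likes, how much accuracy does a given amount of storage buy?

Chen's framework of parameter compilation~\cite{Chen15} gives a language for this question. It defines a class of compilable problems for every set of length functions, and it gives evidence against polynomial length through hardness for classes such as $\chopped{\np}$. In this article, we determine the exponent of the compilation length, as a function of the approximation ratio, for a broad family of graph problems.

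Let $\Pi$ be a decidable, non-trivial hereditary graph property. We consider the largest size $\alpha_\Pi$ of an induced subgraph in $\Pi$, and the least number $\chi_\Pi$ of such subgraphs that cover the vertices. When $\Pi$ consists of the edgeless graphs, these are the independence number $\alpha$ and the chromatic number $\chi$. Other choices give cliques, induced forests, induced planar subgraphs, and so on. The graph is the parameter, and a query is a set of vertices. For each of these measures and each fixed $0<\rho<1/2$, the optimal compilation length for ratio $n^\rho$ is
$$2^{\,n^{1-2\rho\pm o(1)}},$$
where the lower bound assumes a consequence of the non-uniform exponential time hypothesis (Assumption~\ref{ass}). More precisely, we prove the following.

\begin{itemize}
\item Length $2^{O(n^{1-2\rho}\log n)}$ suffices (Theorem~\ref{thm:upper}). A compilation of polynomial length already reduces each query to exact queries on sets of $O(n^{1-2\rho})$ vertices.

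\item Under Assumption~\ref{ass}, length $2^{O(n^\beta)}$ does not suffice for any $\beta<1-2\rho$ (Theorem~\ref{thm:lower}). For $\alpha$, this statement is equivalent to the assumption (Theorem~\ref{thm:converse}).

\item Ratio $\sqrt n$ can be achieved in $\pcp$. Ratio $n^\rho$ is $\chopped{\np}$-hard for $\alpha_\Pi$ and $\chopped{\conp}$-hard for $\chi_\Pi$ (Theorem~\ref{thm:chopped}).

\item For $\alpha$ and $\chi$, the exact queries of the first item cannot be confined to $O(n^\beta)$ vertices with $\beta<1-2\rho$, unless $\np\subseteq\ppoly$ (Theorem~\ref{thm:local}).
\end{itemize}

The upper bound is short and uses only subadditivity. The main contribution is the reduction behind the lower bounds (Theorem~\ref{thm:reduction}). For a gap $r$, it gives \emph{one} graph with roughly $mr^2$ vertices whose induced subgraphs encode \emph{all} formulas of length $m$. The two factors of $r$ have different sources. A proof of length about $m$ must be subjected to about $mr$ tests in order to create the gap. The graph must then contain a vertex for every outcome that a formula could demand of a test, and we arrange that there are only about $r$ outcomes. We therefore need a probabilistically checkable proof with four features at once:
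\begin{itemize}
\item it has almost linear length;
\item the positions read do not depend on the formula;
\item the soundness error is nearly the reciprocal of the number of outcomes;
\item for $\chi_\Pi$, a random correct proof passes each individual test with good probability.
\end{itemize}

\paragraph{Related work.}
Complexity classes for compilation go back to Cadoli, Donini, Liberatore and Schaerf~\cite{CDLS02}, whose compilations need not be computable. Our upper bounds are computable, and our lower bounds do not use computability.

The closest earlier work is that of Feige and Jozeph~\cite{FJ14}. They showed that preprocessing into polynomial-size advice can achieve ratios that are otherwise $\np$-hard, and their method gives ratio $O(\sqrt n)$ for independent sets (see also~\cite{BFPS15}). They also proved inapproximability results under $\np\not\subseteq\ppoly$. To our knowledge, the published lower bounds neither reach the exponent $1/2$ nor give a tight trade-off at greater lengths. Our upper bound adapts the greedy idea behind the sketches of subadditive functions due to Badanidiyuru et al.~\cite{BDFKNR12}. Lower bounds for the particular format of linear programs are unconditional; see~\cite{BFPS15,KMR17} for constant ratios.

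Without compilation, ratio $r$ for $\alpha$ can be achieved in time $2^{O(n/r)}$, up to a polynomial factor. Chalermsook, Laekhanukit and Nanongkai~\cite{CLN13} showed this to be essentially optimal under an exponential time hypothesis. The effect of compilation is thus to replace $n/r$ by $n/r^2$.

Our reduction draws on several known techniques. Hardness for a fixed constraint graph was studied by Feige and Jozeph~\cite{FJ12} and by Austrin, Brown-Cohen and H\aa stad~\cite{ABH21}, and we use a form of the functional folding of~\cite{ABH21}. To make it work at almost linear size, we build a suitable game from theorems of Dinur~\cite{Dinur07} and of Moshkovitz and Raz~\cite{MR10}. Our test is a variant of that of Samorodnitsky and Trevisan~\cite{ST00} (see also~\cite{HW03}). Randomizing the correct proof so as to obtain colorings is an idea of Feige and Kilian~\cite{FK98}. Conflict graphs and their sparsification come from~\cite{FGLSS96,Zuckerman96}. Inapproximability for all hereditary properties originates with Lund and Yannakakis~\cite{LY93}, and the use of random edge deletion for this purpose is due to Feige and Kogan~\cite{FKo05}.

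\section{Preliminaries}

We recall what we need from~\cite{Chen15}. A \emph{parameterized problem} $(Q,\kappa)$ consists of a language $Q$ and a polynomial-time map $\kappa$ on strings. It is in $\pcp$ if there is a computable function $c$ of polynomial output length such that $x\in Q$ can be decided in polynomial time from $(c(\kappa(x)),x)$. A \emph{poly-comp reduction} from $(Q,\kappa)$ to $(Q',\kappa')$ is a many-one reduction $g$ with two properties. First, $g(x)$ is computable in polynomial time from $(c(\kappa(x)),x)$, for some such $c$. Second, $\kappa'(g(x))$ lies in a list of polynomial length that is computable from $\kappa(x)$.

Let $\len(x)=1^{|x|}$. By~\cite[Section 3]{Chen15}, a problem is $\chopped{\np}$-hard if $(\sat,\len)$ poly-comp reduces to it. The same holds for $\chopped{\conp}$ and the complement of $\sat$. We view $\sat$ as a set of binary strings, and call every string outside it \emph{unsatisfiable}.

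\begin{assumption}\label{ass}
There is no $\gamma<1$ such that $\sat$ has circuits of size $2^{O(m^\gamma)}$, where $m$ is the input length in bits.
\end{assumption}

By the sparsification lemma~\cite{IPZ01}, this follows from the non-uniform exponential time hypothesis. We say explicitly when it is used.

A multitape Turing machine running in time $N\polylog N$ can be simulated by efficiently constructible circuits of size $N\polylog N$~\cite{PF79}. Hence acceptance by a nondeterministic machine with this time bound can be expressed by an efficiently constructible 3CNF formula of length $N\polylog N$. Sorting can be done within this time bound.

Throughout, $n$ is the number of vertices of the graph $G$, and $G[S]$ is the subgraph induced by $S$. A \emph{hereditary property} is a class of graphs closed under isomorphism and induced subgraphs. It is \emph{non-trivial} if it contains arbitrarily large graphs but not all graphs. The \emph{conflict graph} of a list of partial assignments has one vertex for each entry. Two vertices are adjacent when they give different values to some variable.

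\section{Approximate compilation}

\subsection{Problems}

Let $\Pi$ be a decidable, non-trivial hereditary property. Let $\alpha_\Pi(G)$ be the largest size of a set $X$ with $G[X]\in\Pi$, and let $\chi_\Pi(G)$ be the least number of such sets that cover $V(G)$. By a \emph{hereditary measure} we mean a function $\mu$ of one of these two forms. When $G$ is understood, we write $\mu(S)$ for $\mu(G[S])$. Heredity gives
\begin{equation}\label{eq:subadd}
\mu(X)\le\mu(X\cup Y)\le\mu(X)+\mu(Y),\qquad \mu(X)\le|X|.
\end{equation}

\begin{definition}\normalfont
An \emph{$n^\rho$-approximation} of $\mu$ is a language $Q$ of triples $(G,S,t)$, where $S\subseteq V(G)$ and $1\le t\le n$, that contains every triple with $\mu(S)>n^\rho t$ and no triple with $\mu(S)\le t$. It is parameterized by $\kappa(G,S,t)=G$.
\end{definition}

This is the decision form of estimating $\mu(S)$. An estimate $v$ with $v\le\mu(S)\le n^\rho v$ yields such a language, by accepting when $v>t$. Conversely, for non-empty $S$, the least rejected $t$ is such an estimate.

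\begin{definition}\normalfont
Let $Q$ be an approximation of $\mu$.
\begin{itemize}
\item $Q$ has a \emph{compilation of length $\ell(n)$} if there is a computable function $c$ with $|c(G)|\le\ell(n)$ such that $(G,S,t)\in Q$ can be decided in polynomial time from $(c(G),G,S,t)$.
\item $Q$ is \emph{$d(n)$-local} if the same holds for a polynomial $\ell$ when the algorithm also has an oracle that returns $\mu(X)$ for sets $X\subseteq V(G)$ with $|X|\le d(n)$.
\end{itemize}
\end{definition}

The first notion is compilability to $\mathsf{PTIME}$ in the sense of~\cite{Chen15}, with lengths measured in terms of $n$. The running time is polynomial in the length of the compilation. So, by padding, a lower bound on the length also applies to algorithms that have short advice and a long running time.

\subsection{A general compilation}

\begin{theorem}\label{thm:upper}
Let $\mu$ be a hereditary measure and let $0<\rho\le1/2$. There is an $n^\rho$-approximation of $\mu$ that is $O(n^{1-2\rho})$-local and has a compilation of length $2^{O(n^{1-2\rho}\log n)}$. For $\rho=1/2$, it is in $\pcp$.
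\end{theorem}

\begin{proof}
For the finitely many $n$ with $n^\rho<2$, store all answers. Otherwise, put $s=\lfloor n^\rho/2\rfloor$ and $d=\lceil n/s^2\rceil=O(n^{1-2\rho})$.

For each $t\le n$, compute a set $V_t$ as follows. Start with $V(G)$. As long as the current set has a subset $X$ with $|X|\ge n/s$ and $\mu(X)\le t$, remove the first such subset. There are at most $s$ removals, so $\mu(V(G)\setminus V_t)\le st$.

On a query $(G,S,t)$, accept if $|S\cap V_t|\ge n/s$. Otherwise, split $S\cap V_t$ into $s$ blocks of size at most $d$, and accept if and only if some block $X$ has $\mu(X)>t$.

If the query is accepted, then $\mu(S)>t$; in the first case this is because no further removal from $V_t$ was possible. If it is rejected, then~\eqref{eq:subadd} gives $\mu(S)\le st+st\le n^\rho t$. So the accepted triples form an $n^\rho$-approximation, and the compilation $(V_1,\ldots,V_n)$ shows that it is $d$-local. To dispense with the oracle, append the values of $\mu$ on the at most $(n+1)^d$ sets of size at most $d$.
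\end{proof}

\begin{remrk}\normalfont
With random access to the table, a query takes time polynomial in $n$. For $\alpha$ and $\chi$ one may instead omit the table and evaluate each block in time $2^{O(d)}$. The exponential cost can thus be paid in storage alone or in query time alone. The lower bound below holds even when both are allowed.
\end{remrk}

\subsection{Reduction}

All of our lower bounds come from the following unconditional theorem.

\begin{theorem}\label{thm:reduction}
Let $H$ be a graph with at least two vertices, let $0<\rho<1/2$, and let $0<\beta<1-2\rho$. For every sufficiently large $m$, one can compute from $m$ a string $c_m$ of polynomial length that includes a graph $G_m$ with $n\le m^{1/\beta}$ vertices and positive integers $t_1,t_2$. Moreover, a polynomial-time algorithm maps $c_m$ and $\phi\in\{0,1\}^m$ to a set $S_\phi\subseteq V(G_m)$ such that:
\begin{enumerate}
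\item $|S_\phi|>n^\rho t_1t_2$;
\item if $\phi$ is satisfiable, then $\chi(G_m[S_\phi])\le t_2$;
\item if $\phi$ is unsatisfiable, then every subset of $S_\phi$ with more than $t_1$ vertices contains an induced copy of $H$.
\end{enumerate}
When $H=K_2$, the graph $G_m$ can be taken to be the conflict graph of a list of partial assignments that is included in $c_m$ and whose entries have $O(\log^2m)$ bits each.
\end{theorem}

The proof occupies Sections~\ref{sect:tests} and~\ref{sect:graph}. We first draw the consequences.

\section{Lower bounds and advice}

We begin by turning Theorem~\ref{thm:reduction} into a reduction to an arbitrary approximation.

\begin{lemma}\label{lemma:toQ}
Let $0<\rho<1/2$ and $0<\beta<1-2\rho$, and let $Q$ be an $n^\rho$-approximation of a hereditary measure $\mu$. There is a poly-comp reduction to $(Q,\kappa)$ from $(\sat,\len)$ if $\mu=\alpha_\Pi$, and from its complement if $\mu=\chi_\Pi$. For large $m$, all inputs of length $m$ are mapped to triples with the same graph, which has at most $m^{1/\beta}$ vertices.
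\end{lemma}

\begin{proof}
By Ramsey's theorem and heredity, $\Pi$ contains all edgeless graphs or all complete graphs. Complementing both $G$ and the members of $\Pi$ preserves $\mu$, so we may assume the former. Apply Theorem~\ref{thm:reduction} with a graph $H\notin\Pi$.

If $\phi$ is satisfiable, then $\chi_\Pi(S_\phi)\le t_2$, and so $\alpha_\Pi(S_\phi)\ge|S_\phi|/t_2>n^\rho t_1$. If $\phi$ is unsatisfiable, then $\alpha_\Pi(S_\phi)\le t_1$, and so $\chi_\Pi(S_\phi)\ge|S_\phi|/t_1>n^\rho t_2$. We therefore map $\phi$ to $(G_m,S_\phi,t_1)$ for $\alpha_\Pi$, and to $(G_m,S_\phi,t_2)$ for $\chi_\Pi$. The finitely many short inputs are mapped to fixed triples.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass} holds. Let $\mu$ be a hereditary measure, let $0<\rho<1/2$, and let $0<\beta<1-2\rho$. No $n^\rho$-approximation of $\mu$ has a compilation of length $2^{O(n^\beta)}$. This remains true if the compilation need not be computable.
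\end{theorem}

\begin{proof}
Suppose that $c$ is such a compilation. Choose $\beta'$ with $\beta<\beta'<1-2\rho$, and apply Lemma~\ref{lemma:toQ} with $\beta'$. The strings $c_m$ and $c(G_m)$ depend only on $m$, and their total length is $2^{O(m^{\beta/\beta'})}$. Given these strings, satisfiability of $m$-bit inputs is decided in time polynomial in that length. Hard-wiring them gives circuits of size $2^{O(m^{\beta/\beta'})}$, contrary to the assumption.
\end{proof}

The next theorem shows that no weaker assumption would do.

\begin{theorem}\label{thm:converse}
Let $0<\rho<1/2$. If Assumption~\ref{ass} fails, then some $n^\rho$-approximation of $\alpha$ has a compilation of length $2^{O(n^\beta)}$ with $\beta<1-2\rho$.
\end{theorem}

\begin{proof}
Suppose that $\sat$ has circuits of size $2^{O(m^{1-2\epsilon})}$, where $0<\epsilon<1/2$. The algorithm of Theorem~\ref{thm:upper} needs to decide whether $\alpha(X)>t$ for blocks $X$ with at most $d=O(n^{1-2\rho})$ vertices.

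Put $\Delta=\lceil d^\epsilon\rceil$. While the block has a vertex of degree at least $\Delta$, branch: either discard the vertex, or select it and discard its neighbors. A branch has at most $d$ steps, of which at most $d/\Delta$ are selections. So there are at most $(d+1)^{d/\Delta}$ leaves.

At a leaf, fewer than $d\Delta$ edges remain. The remaining question is then expressed by a 3CNF formula of length $m\le d^{1+\epsilon}\polylog d$, and $m^{1-2\epsilon}=O(d^{1-\epsilon})$. Let the compilation consist of the sets $V_t$ and of smallest circuits for $\sat$ up to this length, found by exhaustive search. Pad it to length $2^{\Theta(d^{1-\epsilon}\log d)}$, so that the branching takes polynomial time. The theorem follows with $\beta=(1-2\rho)(1-\epsilon/2)$.
\end{proof}

We now turn to statements that need no exponential hardness assumption.

\begin{theorem}\label{thm:chopped}
Let $\Pi$ be a decidable, non-trivial hereditary property and let $0<\rho<1/2$. Every $n^\rho$-approximation of $\alpha_\Pi$ is $\chopped{\np}$-hard, and every $n^\rho$-approximation of $\chi_\Pi$ is $\chopped{\conp}$-hard. None of them is in $\pcp$ unless $\np\subseteq\ppoly$.
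\end{theorem}

\begin{proof}
Hardness follows from Lemma~\ref{lemma:toQ}. If the compilation has polynomial length, then the circuits in the proof of Theorem~\ref{thm:lower} have polynomial size.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\mu\in\{\alpha,\chi\}$, let $0<\rho<1/2$, and let $0<\beta<1-2\rho$. If some $n^\rho$-approximation of $\mu$ is $O(n^\beta)$-local, then $\np\subseteq\ppoly$.
\end{theorem}

\begin{proof}
Choose $\beta<\beta'<1-2\rho$ and $\beta/\beta'<\gamma<1$. Use the reduction of Lemma~\ref{lemma:toQ} with $\beta'$ and $H=K_2$. It lets us decide $m$-bit instances of $\sat$ in polynomial time, with polynomial advice and with oracle calls on sets $X$ of $O(m^{\beta/\beta'})$ partial assignments.

To verify that $\chi(X)\le j$, guess a coloring with $j$ colors and list the triples (color, variable, value) that occur. Sort the list, and check that no color gives two values to one variable. To verify that $\alpha(X)\ge j$, guess a subset, count it, and check it in the same way. Both procedures take nondeterministic time $|X|\polylog m$. So, for large $m$, each oracle call can be replaced by polynomially many calls to $\sat$ on inputs of length at most $m^\gamma$.

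Let $C(m)$ be the least size of a circuit that decides $\sat$ on all inputs of length at most $m$. We have shown that $C(m)\le m^e\,C(\lfloor m^\gamma\rfloor)$ for some constant $e$ and all large $m$. Iterating gives $C(m)=O(m^{e/(1-\gamma)})$.
\end{proof}

\section{Tests with fixed scopes}\label{sect:tests}

In this section, we construct the proof system that underlies Theorem~\ref{thm:reduction}.

A \emph{projection game} consists of a bipartite multigraph with sides $W$ and $U$, a label set $B_w$ for each $w\in W$, a label set $A$ for the vertices of $U$, and a map $\pi_e:B_w\to A$ for each edge $e=(w,u)$. A labeling $(b_w),(a_u)$ \emph{satisfies} $e$ if $\pi_e(b_w)=a_u$. We start from a game that depends only on the length of the formula. The formula itself merely selects, at each $u$, one class of a fixed partition of $A$.

\begin{prop}\label{prop:game}
Let $\delta>0$. In time polynomial in $m$, one can construct a projection game together with a partition of $A$ into classes. The game has at most $m^{1+o(1)}$ vertices, its degrees and label sets have size bounded independently of $m$, and all vertices of $U$ have the same degree. From $\phi\in\{0,1\}^m$, one can compute in polynomial time a class $A_u^\phi$ for each $u\in U$, such that:
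\begin{enumerate}
\item[(a)] each $w$ has a label $b$ with $\pi_e(b)\in A_u^\phi$ for all edges $e=(w,u)$;
\item[(b)] if $\phi$ is satisfiable, then some labeling with all $a_u\in A^\phi_u$ satisfies every edge;
\item[(c)] if $\phi$ is unsatisfiable, then every labeling with all $a_u\in A^\phi_u$ satisfies at most a $\delta$ fraction of the edges.
\end{enumerate}
\end{prop}

The proof is given in Appendix~\ref{app}. We use the proposition to establish the following lemma.

\begin{lemma}\label{lemma:tests}
Let $h,k\ge2$ and put $K=k^2$. There is a prime $p$ such that, in time polynomial in $m$, one can construct a set $X$ of at most $m^{1+o(1)}$ variables over $\Zp$ and a probability distribution on a set of \emph{tests}. Each test $\tau$ has a \emph{scope} of $K$ distinct variables. From $\tau$ and $\phi\in\{0,1\}^m$, one can compute in polynomial time an assignment $\sigma_\tau^\phi$ to the scope of $\tau$, such that:
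\begin{enumerate}
\item If $\phi$ is satisfiable, then there is a random assignment to $X$ that, for each test $\tau$, extends $\sigma^\phi_\tau$ with probability at least $p^{-3k}$.
\item If $\phi$ is unsatisfiable, and each variable is given a list of at most $h$ values, then the probability over $\tau$ that $\sigma_\tau^\phi$ takes all of its values from the lists is at most $p^{k-K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a prime $p\ge4h^k$, put $\eta=1/(2K)$, and choose $\delta>0$ with
\begin{equation}\label{eq:delta}
p^{3k}\sqrt\delta/(2\eta)\le p^{-K}.
\end{equation}
Take the game of Proposition~\ref{prop:game}. Let $Z$ be a set of constant size, to be chosen below. Extend each $\pi_e$ to a map $B_w\times Z\to A\times Z$ that preserves the second coordinate.

\emph{Variables.}
Call $b,b'\in B_w$ equivalent if $\pi_e(b)$ and $\pi_e(b')$ lie in the same class for every edge $e$ at $w$. Let $N_w$ be the space of functions $B_w\times Z\to\Zp$ that depend only on the equivalence class of the first coordinate. Fix a representative $g_0$ of each coset of $N_w$ in $\Zp^{B_w\times Z}$, and introduce a variable $x_{w,g_0}$. These $O(|W|)$ variables form $X$.

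The labels described in~(a) form a single equivalence class. For $v\in N_w$, let $v[\phi]$ be the value of $v$ on that class. Given $\phi$ and an assignment to $X$, define
$$T_w(g_0+v)=x_{w,g_0}+v[\phi]\qquad(v\in N_w).$$
Then, for all $g\in\Zp^{B_w\times Z}$ and $v\in N_w$,
\begin{equation}\label{eq:fold}
T_w(g+v)=T_w(g)+v[\phi].
\end{equation}
A condition $T_w(g)=0$ prescribes a value for one variable. The value depends on $\phi$, but the variable does not.

\emph{Tests.}
Choose $u\in U$ uniformly. Choose $k$ edges $e_j=(w_j,u)$ at $u$, uniformly and independently. Then choose the following independently, for $1\le i,j\le k$:
\begin{itemize}
\item uniformly random functions $f_i:A\times Z\to\Zp$ and $g_j:B_{w_j}\times Z\to\Zp$;
\item functions $\nu_{ij}:B_{w_j}\times Z\to\Zp$ whose entries are independent, each being set to $0$ with probability $1-\eta$ and drawn uniformly otherwise.
\end{itemize}
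Put $g_{ij}=g_j+f_i\circ\pi_{e_j}+\nu_{ij}$. An assignment \emph{passes} this choice if $T_{w_j}(g_{ij})=0$ for all $i,j$.

Call the choice \emph{good} if the following two conditions hold; neither involves $\phi$.
\begin{enumerate}
\item[(i)] The $K$ conditions $T_{w_j}(g_{ij})=0$ concern distinct variables.
\item[(ii)] For all $a\in A$ and all $b_1\in B_{w_1},\ldots,b_k\in B_{w_k}$, at least a $p^{-2k}/4$ fraction of the $z\in Z$ satisfy $f_i(a,z)=g_j(b_j,z)=\nu_{ij}(b_j,z)=0$ for all $i,j$.
\end{enumerate}
For~(i), let $(i,j)\ne(i',j')$ with $w_j=w_{j'}$, and fix $b$. The values of $g_{ij}-g_{i'j'}$ at the points $(b,z)$ are independent and uniform. So this difference lies in $N_{w_j}$ with probability at most $p^{1-|Z|}$.

For~(ii), fix the labels. Each $z$ has the stated property independently, with probability at least $p^{-2k}(1-\eta)^K\ge p^{-2k}/2$. There are boundedly many choices of labels. By the law of large numbers and a union bound, we can therefore fix $|Z|$ so that a choice is good with probability at least $1/2$.

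The tests are the good choices, with the conditional distribution. The assignment $\sigma^\phi_\tau$ consists of the $K$ prescribed values.

\emph{Completeness.}
Take a labeling as in~(b), choose $z\in Z$ uniformly, and set $x_{w,g_0}=g_0(b_w,z)$. Each $b_w$ is a label as in~(a), so $T_w(g)=g(b_w,z)$ for all $g$. Hence
$$T_{w_j}(g_{ij})=g_j(b_{w_j},z)+f_i(a_u,z)+\nu_{ij}(b_{w_j},z).$$
By~(ii), each test is passed with probability at least $p^{-2k}/4\ge p^{-3k}$.

\emph{Soundness.}
Let $\phi$ be unsatisfiable, and fix an assignment to $X$. We first bound the probability of passing without conditioning on goodness.

Let $\omega=\exp(2\pi\mathrm i/p)$. For edges $e=(w,u)$ and $e'=(w',u)$, functions $g,g'$, and $c\in\Zp$, put
$$\Theta_c=\E_{f,\nu,\nu'}\,\omega^{\,cT_w(g+f\circ\pi_e+\nu)-cT_{w'}(g'+f\circ\pi_{e'}+\nu')}.$$
Here $f$ is uniform, and $\nu,\nu'$ are independent noise functions as above. We claim that, when $u,e,e',g,g'$ are chosen like $u,e_1,e_2,g_1,g_2$,
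\begin{equation}\label{eq:theta}
\E|\Theta_c|^2\le\delta/(4\eta^2)\qquad\text{for }c\ne0.
\end{equation}

Write $\omega^{cT_w(g)}=\sum_\xi F_w(\xi)\,\omega^{\langle\xi,g\rangle}$, where $\xi$ ranges over $\Zp^{B_w\times Z}$. By Parseval's identity, $\sum_\xi|F_w(\xi)|^2=1$. Let $|\xi|$ be the size of the support of $\xi$. Let $\pi_e\xi\in\Zp^{A\times Z}$ be obtained by summing $\xi$ over the fibers of $\pi_e$. Averaging over $f,\nu,\nu'$ gives
$$\Theta_c=\sum_{\pi_e\xi=\pi_{e'}\xi'}F_w(\xi)\overline{F_{w'}(\xi')}\,(1-\eta)^{|\xi|+|\xi'|}\,\omega^{\langle\xi,g\rangle-\langle\xi',g'\rangle}.$$

The indicator function $v$ of $\pi_e^{-1}(A_u^\phi\times Z)$ lies in $N_w$, and $v[\phi]=1$. By~\eqref{eq:fold}, $F_w(\xi)\ne0$ implies $\langle\xi,v\rangle=c\ne0$. For such $\xi$, it follows that $\pi_e\xi$ is non-zero at some point of $A^\phi_u\times Z$; in particular, $\xi\ne0$. Now apply Parseval's identity in $(g,g')$, together with $(1-\eta)^{2x}\le1/(2\eta x)$ for $x>0$:
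\begin{equation}\label{eq:decode}
\E|\Theta_c|^2\le\frac1{4\eta^2}\;\E_{u,e,e'}\sum_{\pi_e\xi=\pi_{e'}\xi'}\frac{|F_w(\xi)|^2\,|F_{w'}(\xi')|^2}{|\xi|\,|\xi'|},
\end{equation}
where the sum is restricted to non-zero coefficients.

Consider the following random labeling. Each $w$ draws $\xi$ with probability $|F_w(\xi)|^2$, draws $(b,z)$ uniformly from the support of $\xi$, and takes the label $b$. Each $u$ draws an edge $e'=(w',u)$, independently draws $\xi'$ and $(b',z')$ for $w'$ in the same way, and takes the label $\pi_{e'}(b')$. If this label is outside $A^\phi_u$, it is replaced by any member of $A^\phi_u$.

Suppose that $\pi_e\xi=\pi_{e'}\xi'$. Then some point of $A_u^\phi\times Z$ has a preimage in the support of $\xi$ and a preimage in the support of $\xi'$. So $e$ is satisfied with probability at least $1/(|\xi||\xi'|)$. The expectation on the right of~\eqref{eq:decode} is thus at most the expected fraction of satisfied edges, which is at most $\delta$ by~(c). This proves~\eqref{eq:theta}.

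Given $u$ and $f_1,\ldots,f_k$, the $k$ groups of conditions indexed by $j$ are independent and identically distributed. Let $\Phi$ be the conditional probability that one group holds, so that the probability of passing is $\E\,\Phi^k$. We have
$$\Phi=p^{-k}\sum_{\mathbf c\in\Zp^k}\Psi_{\mathbf c},\qquad
\Psi_{\mathbf c}=\E_{e,g,\nu_1,\ldots,\nu_k}\prod_{i=1}^k\omega^{\,c_iT_w(g+f_i\circ\pi_e+\nu_i)}.$$
Expand $|\Psi_{\mathbf c}|^2$ using a second, independent choice $e',g',\nu'_1,\ldots,\nu'_k$. Given $u,e,e',g,g'$, the triples $(f_i,\nu_i,\nu'_i)$ are independent. So, for $\mathbf c\ne0$,
$$\E|\Psi_{\mathbf c}|^2=\E\prod_{i=1}^k\Theta_{c_i}\le\sqrt\delta/(2\eta).$$
Here we kept one factor with $c_i\ne0$, bounded the others by $1$ in absolute value, and used~\eqref{eq:theta} and Cauchy--Schwarz.

By Markov's inequality, a union bound and~\eqref{eq:delta}, with probability at least $1-p^{-K}$ we have $|\Psi_{\mathbf c}|\le p^{-k}$ for all $\mathbf c\ne0$. In that case $\Phi\le2p^{-k}$. Hence $\E\,\Phi^k\le2^{k+1}p^{-K}$. After conditioning on goodness, every assignment passes a random test with probability at most $2^{k+2}p^{-K}$.

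Finally, suppose that lists of size at most $h$ are given. Assign to each variable an independent random member of its list, or any value if the list is empty. By~(i), a test whose values all come from the lists is passed with probability at least $h^{-K}$. Such tests therefore have total probability at most $h^K2^{k+2}p^{-K}\le(4h^k)^kp^{-K}\le p^{k-K}$.
\end{proof}

\section{One graph for all formulas}\label{sect:graph}

In this section, we prove Theorem~\ref{thm:reduction}. The following standard Ramsey-type lemma will supply the induced copies of $H$.

\begin{lemma}\label{lemma:ramsey}
Let $H$ be a fixed graph with $h\ge2$ vertices. For each $n\ge2$, there are a number $q=O(\log n)$ and an $n$-vertex graph $G^*$ such that any $h$ disjoint sets of $q$ vertices have a transversal that induces a copy of $H$.
\end{lemma}

\begin{proof}
Let $q$ be the least prime greater than $2^{h^2}h\ln n$, and let $G^*$ be uniformly random. Given disjoint sets $Y_1,\ldots,Y_h$ of size $q$, index each of them by $\mathbb Z_q$. For $a,b\in\mathbb Z_q$, consider the transversal that takes the element with index $a+ib$ from $Y_i$. Two of these $q^2$ transversals share at most one vertex, so the graphs that they induce are independent. The probability that none of them induces $H$ is at most $\exp(-q^22^{-h^2})<n^{-hq}$. A union bound over $Y_1,\ldots,Y_h$ completes the proof.
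\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Since $1/(1-2\rho)<1/\beta$, we can choose $y>0$ with
$$1/(1-2\rho)<1+2y<1/\beta.$$
The first inequality is equivalent to $y>\rho(1+2y)$. Choose $k$ so large that
\begin{equation}\label{eq:k}
y(1-4/k)>\rho(1+2y).
\end{equation}
Apply Lemma~\ref{lemma:tests} with this $k$ and with $h=|V(H)|$. Let $R$ be the least integer with $p^{KR}\ge m^y$. Then $R=O(\log m)$ and $p^{KR}=\Theta(m^y)$.

\emph{Sampling.}
Let $X^*$ consist of $R$ disjoint copies of $X$. A \emph{compound test} consists of one test on each copy. Its scope, which has $KR$ variables, and its assignment $\sigma^\phi_\tau$ are the unions of those of its components. Put
$$\ell=p|X^*|+m+1\le m^{1+o(1)},\qquad M=\ell\,p^{(K-k)R}.$$
Draw compound tests $\tau_1,\ldots,\tau_M$, with all components independent.

Fix an unsatisfiable $\phi$, and fix lists of size at most $h$ for the variables of $X^*$. By Lemma~\ref{lemma:tests}, the expected number of $i$ such that $\sigma^\phi_{\tau_i}$ takes all of its values from the lists is at most $\ell$. By the Chernoff bound, this number reaches $6\ell$ with probability at most $2^{-6\ell}$. There are fewer than $2^\ell$ choices of $\phi$ and of the lists. So some sequence $\tau_1,\ldots,\tau_M$ has the following property.
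\begin{quote}
$(*)$ For every unsatisfiable $\phi\in\{0,1\}^m$ and all lists of size at most $h$, there are fewer than $6\ell$ indices $i$ such that $\sigma^\phi_{\tau_i}$ takes all of its values from the lists.
\end{quote}
Fix the first such sequence; it can be found by exhaustive search.

\emph{The graph.}
The vertices are the pairs $(i,\sigma)$, where $1\le i\le M$ and $\sigma$ is any assignment to the scope of $\tau_i$. For large $m$, their number is
$$n=Mp^{KR}\le\ell\,p^{2KR}\le m^{1+2y+o(1)}\le m^{1/\beta}.$$
Take $q$ and a graph $G^*$ on these vertices as in Lemma~\ref{lemma:ramsey}, again by exhaustive search. Two vertices are adjacent in $G_m$ if their assignments conflict and they are adjacent in $G^*$. When $H=K_2$, we may take $q=1$ and $G^*$ complete, which gives the last sentence of the theorem. Put
$$S_\phi=\{(i,\sigma^\phi_{\tau_i}):1\le i\le M\},\qquad t_1=(q+6)\ell,\qquad t_2=p^{3kR}\lceil1+\ln M\rceil.$$
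The string $c_m$ lists the compound tests, the graph with its vertex names, and $t_1,t_2$. The set $S_\phi$ is computable in polynomial time from $c_m$ and $\phi$. We verify the three claims.

(1) We have
$$\frac{|S_\phi|}{t_1t_2}=\frac{p^{(K-4k)R}}{(q+6)\lceil1+\ln M\rceil}\ge m^{y(1-4/k)-o(1)}.$$
By~\eqref{eq:k} and the bound on $n$, this exceeds $n^\rho$ for large $m$.

(2) Let $\phi$ be satisfiable. Draw the random assignment of Lemma~\ref{lemma:tests} independently on each copy of $X$. The vertices whose assignments it extends form an independent set, which contains each vertex of $S_\phi$ with probability at least $p^{-3kR}$. After $t_2$ independent draws, the expected number of uncovered vertices of $S_\phi$ is at most $M\exp(-t_2p^{-3kR})<1$. So $t_2$ independent sets cover $S_\phi$.

(3) Let $\phi$ be unsatisfiable, and let $Y\subseteq S_\phi$ contain no induced copy of $H$. For $x\in X^*$ and $a\in\Zp$, let $Y_{x,a}$ be the set of vertices in $Y$ that give $x$ the value $a$. Let the list of $x$ consist of the values $a$ with $|Y_{x,a}|\ge q$.

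For fixed $x$, the sets $Y_{x,a}$ are disjoint, and vertices from different sets conflict. So $G_m$ agrees with $G^*$ on all pairs that come from different sets. By Lemma~\ref{lemma:ramsey}, each list has fewer than $h$ values. By $(*)$, fewer than $6\ell$ vertices of $Y$ take all of their values from the lists. Every other vertex of $Y$ lies in some set $Y_{x,a}$ of size less than $q$, and there are at most $p|X^*|\le\ell$ such sets. Hence $|Y|\le6\ell+q\ell=t_1$.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sect:tests}}\label{app}

\subsection{Two known theorems}

We use Dinur's assignment tester of quasilinear size, which builds on~\cite{BS08}.

\begin{theorem}[\cite{Dinur07}]\label{thm:dinur}
For each $\theta>0$ there are $\gamma>0$ and a polynomial-time algorithm with the following behavior. Given a circuit of size $N$, it outputs $N\polylog N$ Boolean constraints of constant arity, on the inputs of the circuit and on auxiliary variables. Every accepted input extends to an assignment that satisfies all of the constraints. If an input differs from every accepted input in at least a $\theta$ fraction of positions, then each of its extensions violates at least a $\gamma$ fraction of the constraints.
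\end{theorem}

We also use the bipartite locally decode/reject codes of Moshkovitz and Raz, in the case where the error and the tuple length are constants.

\begin{theorem}[\cite{MR10}]\label{thm:mr}
For each $\epsilon>0$ there is a number $L$ such that, for each $d$, there are finite sets $A,B$ and a polynomial-time algorithm with the following behavior. Its input is a list of at most $N$ tuples from $\{1,\ldots,N\}^d$. It outputs a projection game of size at most $N^{1+o(1)}$, with label sets $A$ and $B_w=B$. Each edge $e=(w,u)$ carries an entry $I_e$ of the list and a map $\mathrm{dec}_e:B\to\{0,1\}^d$, and all entries are carried by equally many edges. Moreover:
\begin{itemize}
\item For each $x\in\{0,1\}^N$, some labeling satisfies every edge $e$ and has $\mathrm{dec}_e(b_w)=x|_{I_e}$ on every edge.
\item For each labeling there are $x_1,\ldots,x_L\in\{0,1\}^N$ such that at most an $\epsilon$ fraction of the edges are satisfied and have $\mathrm{dec}_e(b_w)\notin\{x_1|_{I_e},\ldots,x_L|_{I_e}\}$.
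\end{itemize}
\end{theorem}

\subsection{Proof of Proposition~\ref{prop:game}}

\begin{proof}
Put $\epsilon=\delta/5$, and take $L$ from Theorem~\ref{thm:mr}. For the standard facts on expanders that we use, see~\cite{HLW06}.

\emph{Step 1: constraints on fixed tuples.}
Let $\mathrm{Enc}$ be a binary code of constant rate and constant relative distance that has linear-size encoding circuits~\cite{Spielman96}. Consider a circuit with inputs $(z,\psi,y)$, where $\psi,y\in\{0,1\}^m$. It accepts when $z=\mathrm{Enc}(\psi)$, the string $\psi$ is a 3CNF formula, and $y$ gives consistent truth values to the literal occurrences of $\psi$ that satisfy $\psi$. Consistency can be checked by sorting, so the circuit can be taken to have size $m\polylog m$.

If $\phi$ is unsatisfiable, then every accepted input has as its first component a codeword other than $\mathrm{Enc}(\phi)$. So every input $(\mathrm{Enc}(\phi),\psi,y)$ has relative distance at least $\theta$ from all accepted inputs, for a constant $\theta>0$.

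Apply Theorem~\ref{thm:dinur} to this circuit. Given $\phi$, substitute $\mathrm{Enc}(\phi)$ for $z$ in each constraint, and continue to regard the result as a predicate on the original tuple of variables. If $\phi$ is satisfiable, then all of these predicates can be satisfied together. Otherwise, every assignment violates at least a $\gamma$ fraction of them.

Now place a constant-degree expander on the constraints, and take conjunctions along all walks of a sufficiently large constant length. This gives a list of $m\polylog m$ tuples of constant length $d$ that depends only on $m$. Each entry has a predicate that is computable from $\phi$ in polynomial time. If $\phi$ is satisfiable, then all predicates can be satisfied together. Otherwise, no assignment satisfies more than an $\epsilon/L$ fraction of them.

\emph{Step 2: a fixed game.}
Apply Theorem~\ref{thm:mr} to this list, and delete isolated vertices. Let $P_w^\phi$ be the set of $b\in B$ such that, for every edge $e$ at $w$, the tuple $\mathrm{dec}_e(b)$ satisfies the predicate of $I_e$. Call an edge $e=(w,u)$ \emph{valid} under a labeling if it is satisfied and $b_w\in P^\phi_w$. The \emph{value} of the game is the largest fraction of valid edges under any labeling.

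If $\phi$ is satisfiable, then the value is $1$. Suppose that $\phi$ is unsatisfiable. Outside an $\epsilon$ fraction of the edges, each valid edge carries an entry whose predicate is satisfied by one of $x_1,\ldots,x_L$. So the value is at most $\epsilon+L\cdot\epsilon/L=2\epsilon$.

\emph{Step 3: constant degrees.}
Put $\lambda=\epsilon/\max(|A|,|B|)$. Fix $D\ge1/\epsilon$ such that $D$-regular bipartite multigraphs with normalized second singular value at most $\lambda$ can be constructed efficiently in all sizes.

To \emph{split} one side of the game, do the following at each vertex $v$ of that side. If $v$ has degree $\Delta$, replace it by $\Delta$ copies, and place such an expander between the $\Delta$ edges at $v$ and the copies. Replace each edge at $v$ by $D$ edges with the same projection, attached to its $D$ neighbors in the expander. Copies of a vertex $w$ inherit the set $P^\phi_w$.

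Splitting preserves value $1$. It increases the value by at most $\epsilon$, as we now show. Fix a labeling of the new game. For a label $a$, let $s_a$ be the fraction of the copies of $v$ that are labeled $a$. Let $s'_a$ be the fraction of the old edges at $v$ that would be valid if $v$ were labeled $a$. By the expander mixing lemma, the fraction of valid edges at the copies of $v$ is at most
$$\sum_a(s_as_a'+\lambda)\le\sum_as_as'_a+\epsilon.$$
The last sum is the expected fraction of valid edges at $v$ in the old game, when $v$ takes the label of a random copy.

Split $U$ and then $W$. Now each $w$ has degree $D$ and each $u$ has degree $D^2$. If $\phi$ is unsatisfiable, then the value is at most $4\epsilon$. Fix an ordering of the edges at each vertex.

\emph{Step 4: a dummy label.}
Add a label $\bot$ to $B$ and to every set $P^\phi_w$, and add labels $\bot_1,\ldots,\bot_{D^2}$ to $A$. If $e$ is the $i$th edge at $u$, put $\pi_e(\bot)=\bot_i$. At each $u$, at most one edge is valid by virtue of the new labels. So the value increases by at most $1/D^2\le\epsilon$, and it is at most $\delta$ when $\phi$ is unsatisfiable.

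\emph{Step 5: the classes.}
A \emph{tag} is a $D^2$-tuple of subsets of $B$. When a tag is used at $u$, its entries are indexed by the edges at $u$. The \emph{true tag} of $u$ has the entry $P_w^\phi$ at each edge $(w,u)$.

The final game has the same graph, with the following labels.
\begin{itemize}
\item A label of $u$ is a pair $(a,t)$, where $a\in A$ and $t$ is a tag. Two labels are in the same class when they have the same tag.
\item Let $e_1,\ldots,e_D$ be the edges at $w$. A label of $w$ is a tuple $(b,t_1,\ldots,t_D)$, where $b\in B$ and each $t_i$ is a tag whose entry at $e_i$ contains $b$. This label projects along $e_i$ to $(\pi_{e_i}(b),t_i)$.
\end{itemize}
This game does not depend on $\phi$. It has at most $m^{1+o(1)}$ vertices, and its label sets have bounded size. Let $A^\phi_u$ be the class of the true tag of $u$.

For~(a), take $b=\bot$ together with the true tags of the neighbors of $w$. For~(b), attach the true tags to a labeling of value $1$. For~(c), suppose that an edge $e=(w,u)$ is satisfied and that the label of $u$ has the true tag. Then the first component $b$ of the label of $w$ lies in the entry of the true tag at $e$, which is $P^\phi_w$. So $e$ is valid under the labeling obtained by deleting all tags. By Step~4, at most a $\delta$ fraction of the edges are of this kind.
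\end{proof}

\end{document}
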